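# Recovering a Partial Order from One Noisy Comparison per Pair: Guarantees & Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are often noisy and impossible to repeat, and the items compared are often only partially ordered. For total orders on $n$ items, Braverman and Mossel showed that one noisy comparison per pair suffices to recover all but $O(n)$ relations in polynomial time. To our knowledge, no such guarantee was available for partial orders, even of width two, and the bounds for general-purpose efficient estimators stop at order $n^{3/2}$. We show that, at any fixed noise level, the minimax number of errors for partial orders of width $w$ is $\Theta(nw)$. We then introduce MarginSort, which makes $O(nw\log 2w)$ errors in expectation using $O(n^3\log n)$ operations. It is minimax optimal for every fixed width, and within a factor $O(\log 2w)$ of optimal for all widths. The main tool is a margin that counts the items witnessing the relation of a pair, derived from the ancestor-set differences that Chevalley, Schwab and Mehrjou use to infer causal orders.

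## 1 Introduction

Learning an order from pairwise comparisons is a basic problem in ranking, preference learning and network reconstruction. Often a comparison can be made only once: a match is not replayed, and a judge who is asked again repeats the same mistake. Errors must then be corrected using the other pairs. Braverman and Mossel (2008) called this problem *noisy sorting without resampling* and solved it for total orders.

Many orders are not total. Two candidates may excel in different ways, and two genes may have no influence on each other. The usual measure of this incomparability is the *width* $w$, the largest number of mutually incomparable items. Learning orders of bounded width from exact comparisons has long been studied (Faigle and Turán, 1988; Daskalakis et al., 2011). We ask how accurately such an order can be recovered from one noisy comparison per pair, and whether the best accuracy is attainable in polynomial time. We do not know of a paper that poses the question in this form. As far as we know, it was unresolved for every $w\ge2$.

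Algorithms for total orders estimate the rank of each item and then concentrate on pairs of similar rank. This fails for partial orders, where items of very different rank may be incomparable. One needs another way to tell which pairs are still in doubt.

We find it in the work of Chevalley, Schwab and Mehrjou (2025) on causal orders. They show that an edge $i\to j$ is ordered correctly as soon as one intervenes on any variable that is an ancestor of $j$ but not of $i$. Under random interventions, the probability of error is therefore exponentially small in the number of these witnesses. We turn such witness counts into a *margin* for every pair. The margin can be approximated from rough estimates of the ancestor and descendant sets, and few pairs have a small margin. A rough estimate thus decides most pairs, and discarding the noise on those pairs yields a better estimate.

Iterating these steps gives our algorithm, MarginSort. At fixed noise it makes $O(nw\log 2w)$ errors, and we prove that the minimax rate is $\Theta(nw)$. For bounded width there is hence no gap between statistical and computational rates. The exponent of the running time depends on neither the width nor the noise, and the width need not be known.

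## 2 Related work

**Noisy sorting.** For total orders, Braverman and Mossel (2008) obtain total displacement $O(n)$, in polynomial time with an exponent that depends on the noise. Klein et al. (2011) and Geissmann et al. (2019) give faster algorithms for small error rates. Mao et al. (2018) determine the minimax rate and propose a multistage algorithm that separates certain from uncertain pairs and re-estimates the latter on fresh data. We use the same outer scheme. Their test of certainty is a difference of estimated ranks, so it needs a total order. Work on stochastically transitive and isotonic matrices (Shah et al., 2017; Liu and Moitra, 2020; Pilliat et al., 2024) allows more general probabilities but also assumes a latent total order.

**Partial orders.** With exact answers, $\Theta(n(w+\log n))$ queries identify an order of width $w$ (Daskalakis et al., 2011). Jiang et al. (2024) treat restricted sets of queries. Bello and Honorio (2018) learn causal reachability from noisy path queries, drawing enough samples per query to make every required answer reliable. In our setting a constant fraction of the answers is wrong, and none can be repeated.

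**Matrix estimation.** Singular value thresholding (Chatterjee, 2015) and neighbourhood smoothing (Zhang et al., 2017) are efficient general-purpose methods. Their guarantees do not go below order $n^{3/2}$ here, even for a total order. Our second step is a form of neighbourhood smoothing restricted to the pairs selected by the margin. Similar votes appear in clustering with a faulty oracle (Mazumdar and Saha, 2017).

## 3 Partial orders: Definitions

**Order.** Let $\preceq$ be a partial order on $V=\{1,\dots,n\}$, where $n\ge2$. Its matrix is $A_{xz}=\mathbf 1[x\preceq z]$. An example is reachability among the observed variables of a causal DAG.

**Ancestors and descendants.** We write $\mathrm{AN}(x)=\{z:z\preceq x\}$ and $\mathrm{DE}(x)=\{z:x\preceq z\}$. Both sets contain $x$. We put $H(x,y)=|\mathrm{AN}(x)\triangle\mathrm{AN}(y)|$.

**Width.** A chain is a totally ordered subset. Throughout, $w$ is an upper bound on the width. By Dilworth's theorem (1950), $V$ can be partitioned into at most $w$ chains. The algorithm never sees this partition.

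**Losses.** The error of an estimate $\hat A\in\{0,1\}^{V\times V}$ is its number of wrong entries, $\|\hat A-A\|_1$. For a permutation $\pi$, we let $D_{top}(\pi)$ count the pairs $x\prec z$ with $\pi(x)>\pi(z)$. This bounds the top order divergence (Rolland et al., 2022) of every DAG whose reachability relation is $\preceq$.

Each item has few close neighbours, but a typical item has some.

**Lemma 1.** *(a) For every $x$ and $t\ge0$, at most $3wt$ items $y\ne x$ satisfy $H(x,y)\le t$. (b) There is a cyclic arrangement $v_1,\dots,v_n,v_{n+1}=v_1$ of $V$ with $\sum_iH(v_i,v_{i+1})\le2wn$.*

## 4 Noisy comparisons

**Definition 1.** *$(p,\gamma)$-noisy comparisons* consist of one observation $(Y_{xz},Y_{zx})\in[0,1]^2$ for each unordered pair of distinct items. Observations of different pairs are independent, and
$$\mathbb E\,Y_{xz}=p+\gamma A_{xz},$$
where $p\in[0,1]$ and $\gamma\in(0,1]$ are known.

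There are two standard cases. In the *flip model*, each off-diagonal entry of $A$ is flipped independently with probability $\eta\in(0,1/2)$, so $p=\eta$ and $\gamma=1-2\eta$. In the *three-way model*, a comparison returns "below", "above" or "incomparable", and each wrong answer has probability $\eta/2$, where $\eta\in(0,2/3)$. Then $p=\eta/2$ and $\gamma=1-3\eta/2$.

Our algorithm needs fresh randomness in every round. Although comparisons cannot be repeated, each can be converted into several weaker, independent ones. Such cloning is familiar from average-case reductions (Brennan et al., 2019).

**Lemma 2.** *Let $g_1,\dots,g_M>0$ have sum at most $\gamma/4$. From $(p,\gamma)$-noisy comparisons one can generate, in $O(n^2M)$ operations, matrices $Z^1,\dots,Z^M\in\{-1,1\}^{V\times V}$ whose entries are all independent and satisfy $\mathbb EZ^i=g_iA$.*

We call such a matrix a *copy of strength $g_i$*.

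## 5 A margin on pairs

For an ordered pair $(x,z)$, define
$$m(x,z)=|\mathrm{DE}(x)\cap\mathrm{AN}(z)|-|\mathrm{AN}(x)\setminus\mathrm{AN}(z)|-|\mathrm{DE}(z)\setminus\mathrm{DE}(x)|.\tag{1}$$
The first term counts witnesses for $x\preceq z$, and the other two count witnesses against it. For an edge $z\to x$, the middle term is, up to one endpoint, the exponent in Theorem 2 of Chevalley et al. (2025).

**Lemma 3.** *We have $m(x,z)>0$ if $x\preceq z$, and $m(x,z)<0$ otherwise. For any nonnegative numbers $(t_x)_{x\in V}$,*
$$\#\{(x,z):|m(x,z)|\le t_x+t_z\}\le8w\sum_xt_x .$$

Before using the margin, we determine what is possible without computational constraints. The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $1\le w\le n$.*

*(a) Some estimator satisfies $\mathbb E\|\hat A-A\|_1\le C\gamma^{-2}n\,(w+\log(2/\gamma))$ for every order of width at most $w$.*

*(b) In the flip model and in the three-way model, every estimator has $\mathbb E\|\hat A-A\|_1\ge\eta nw/12$ for some order of width at most $w$.*

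At fixed noise the minimax rate is thus $\Theta(nw)$. The estimator in (a) searches over all orders of width at most $w$. Our main result replaces this search by a polynomial-time algorithm based on Lemma 3.

**Theorem 2.** *Given $w$ and $(p,\gamma)$-noisy comparisons of any order of width at most $w$, MarginSort uses $O(n^3\log n)$ arithmetic operations and returns $\hat A$ with*
$$\mathbb E\|\hat A-A\|_1\le C\,\gamma^{-4}\,nw\log(2w/\gamma).$$

## 6 Relaxation to unknown width

If no bound on the width is available, we run the algorithm with $w=1,2,4,\dots,2^{\lceil\log_2n\rceil}$ and choose among the outputs using one further copy.

**Theorem 3.** *Without knowledge of the width, the error bound of Theorem 2 can be attained, with $w$ equal to the true width, in $O(n^3\log^2n)$ operations.*

## 7 MarginSort

The algorithm maintains a *state* $(a_x,d_x,r_x)_{x\in V}$. The sets $a_x,d_x\subseteq V$ estimate $\mathrm{AN}(x)$ and $\mathrm{DE}(x)$. The real number $r_x$, called the radius, is the algorithm's guess at a bound on the true error
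$$e_x=|a_x\triangle\mathrm{AN}(x)|+|d_x\triangle\mathrm{DE}(x)|.$$
Requiring $e_x\le r_x$ for all $x$ would cost a factor $\log n$ in our analysis. We therefore allow some radii to be too small, and track two quantities:
$$S=\sum_x\max(e_x,r_x),\qquad Q=\sum_x(e_x-r_x)^+ .$$
Note that $S=\sum_xr_x+Q$. We start from the *trivial state* $a_x=d_x=\emptyset$, $r_x=2n$, which has $S=2n^2$ and $Q=0$.

A round has two steps. Informally, an error of $D$ per item leaves about $wD$ pairs per item undecided after step 1. The noise on these pairs has size about $\sqrt{wD}$, so step 2 makes progress until $D$ is close to $w$.

### 7.1 MarginSort step 1: Deciding pairs of large margin

Substitute the estimates into (1):
$$\hat m(x,z)=|d_x\cap a_z|-|a_x\setminus a_z|-|d_z\setminus d_x|.$$
The pair $(x,z)$ is *undecided* if $|\hat m(x,z)|\le2(r_x+r_z)$. Otherwise it is *decided*, with value $\mathbf 1[\hat m(x,z)>0]$.

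**Lemma 4.** *For every state, at most $32wS$ pairs are undecided, and at most $16wQ$ pairs are decided wrongly.*

### 7.2 MarginSort step 2: A local vote on the undecided pairs

This step uses two fresh copies $Z,Z'$ of strength $g$, and parameters
$$\epsilon=\frac1{2560\,w},\qquad\lambda=\frac{\epsilon g^4}8,\qquad k=\left\lceil\frac{32}{g^2}\ln\frac2\epsilon\right\rceil,\qquad L\ge\ln\frac1\lambda .$$
If $k\ge n$, it returns the trivial state. Otherwise it does the following for each $x$.

1. Let $U_x=\{z:(z,x)\text{ is undecided}\}$ and $u_x=|U_x|$. Sort the items $y\ne x$ by increasing $|a_x\triangle a_y|$, breaking ties by index. Let $\mathrm{rk}_x(y)\ge1$ be the position of $y$.
2. Give each $y\ne x$ the score
$$c(x,y)=\sum_{z\in U_x}\left(\frac{Z_{zx}+Z_{zy}}g-\frac{2Z_{zx}Z_{zy}}{g^2}\right)+\epsilon u_x+\frac2\lambda\ln\mathrm{rk}_x(y).\tag{2}$$
Let $N_x$ consist of $k$ items of lowest score, and let $\bar c_x$ be their average score.
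3. Let $a'_x$ contain every $z$ for which $(z,x)$ is decided with value 1, and every $z\in U_x$ with $\sum_{y\in N_x}Z'_{zy}\ge gk/2$.
4. Set $\rho_x=4\bar c_x+\epsilon u_x+5L/\lambda$.

The same procedure, with all pairs and matrices transposed and $d$ in place of $a$, gives $d'_x$ and $\tilde\rho_x$. The new state is $(a'_x,d'_x,r'_x)$ with $r'_x=\rho_x+\tilde\rho_x$. Write $S',Q'$ for its two quantities.

**Lemma 5.** *For every fixed state, with expectations taken over $Z$ and $Z'$,*
$$\mathbb EQ'\le32wQ+\frac{18\,ne^{-L}}\lambda,\qquad\mathbb ES'\le\frac S4+\frac{44\,nL}\lambda+\mathbb EQ' .$$

Thus $S$ contracts, while $Q$ may be amplified. We control $Q$ by using larger values of $L$ in earlier rounds. The rounds are numbered backwards, $j=J,\dots,1$, with $J=\lceil\log_2n\rceil$. Round $j$ uses
$$g_j=\frac\gamma{20j^2},\qquad\lambda_j=\frac{\epsilon g_j^4}{8},\qquad L_j=(j+2)\ln\frac1{\lambda_j}.\tag{3}$$
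The output is $\hat A_{zx}=\mathbf 1[z\in a_x]$, read from the final state.

## 8 Rankings and certified relations

An estimate of the relation yields a ranking that violates few true relations.

**Corollary 1.** *Let $\pi$ sort the items by increasing $\sum_z(\hat A_{zx}-\hat A_{xz})$. Then $D_{top}(\pi)\le8\|\hat A-A\|_1$. At fixed noise, MarginSort therefore gives $\mathbb ED_{top}(\pi)=O(nw\log2w)$.*

The algorithm can also abstain on a few pairs and be correct on all the others simultaneously.

**Corollary 2.** *Let $w\le n$ and $\delta\in(0,1)$. Increase every $L_j$ by $\ln(n/\delta)$, and apply step 1 to the final state. With probability at least $1-\delta$, no pair is decided wrongly. The expected number of undecided pairs is at most $C\gamma^{-4}nw^2\log(2n/(\gamma\delta))$.*

## 9 Discussion and conclusion

Several questions remain. When the width grows with $n$, a factor $\log2w$ separates our algorithm from the minimax rate. The dependence on the signal is roughly $\gamma^{-4}$ in Theorem 2, against $\gamma^{-2}$ in Theorem 1, so we claim optimality only at fixed noise. We assume known noise parameters that are the same for all pairs, which is an idealization for statistical tests of causal effects. The output matrix need not be transitive. Our constants are large, and we report no experiments.

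We have determined the minimax rate for recovering a partial order from unrepeatable noisy comparisons, and attained it in polynomial time for every fixed width. Witness counts were introduced to explain why a few interventions order most edges of a causal graph. Here they also tell an estimator which of its conclusions it can trust.

## References

- K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*, 2018.
- M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.
- M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.
- G. Brightwell and S. Goodall. The number of partial orders of fixed width. *Order*, 1996.
- S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.
- M. Chevalley, P. Schwab and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. *ICLR*, 2025. arXiv:2405.18314.
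- C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld and E. Verbin. Sorting and selection in posets. *SIAM Journal on Computing*, 2011.
- R. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.
- U. Faigle and G. Turán. Sorting and recognition problems for ordered sets. *SIAM Journal on Computing*, 1988.
- B. Geissmann, S. Leucci, C.-H. Liu and P. Penna. Optimal sorting with persistent comparison errors. *ESA*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Jiang, W. Wang, Y. Zhang and Y. Zhang. Algorithms for the generalized poset sorting problem. *ICALP*, 2024.
- R. Klein, R. Penninger, C. Sohler and D. Woodruff. Tolerant algorithms. *ESA*, 2011.
- A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.
- C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.
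- A. Mazumdar and B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.
- E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- N. Shah, S. Balakrishnan, A. Guntuboyina and M. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 2017.
- Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

## A Proofs of theorems

We use two bounds of Hoeffding (1963). If $X$ lies in an interval of length $\ell$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\ell^2/8}$ for all real $s$. A sum of $N$ independent $\pm1$ variables exceeds its mean by at least $t\ge0$ with probability at most $e^{-t^2/(2N)}$, and the same holds for the lower tail.

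**Proof of Lemma 1.** (a) Distinct items have distinct ancestor sets, so the count is zero for $t<1$. If $H(x,y)\le t$, then $|\mathrm{AN}(y)|$ is within $t$ of $|\mathrm{AN}(x)|$. These sizes increase strictly along a chain. For $t\ge1$, each chain therefore contributes at most $2t+1\le3t$ items.

(b) List the chains one after another, each in increasing order. Within a chain the ancestor sets are nested, so its steps sum to at most $n$. There are at most $w$ other steps, each of size at most $n$. ∎

**Proof of Lemma 2.** For $b\in\{-1,1\}^M$ let $\Phi(b)=\prod_i(1+g_ib_i)-1$. Then $\sum_b\Phi(b)=0$ and $|\Phi(b)|\le e^{\gamma/4}-1\le\gamma/2$. Independently for each unordered pair $\{x,z\}$, draw $(b,b')$ with probability
$$4^{-M}\left[1+\frac{Y_{xz}-p}\gamma\,\Phi(b)+\frac{Y_{zx}-p}\gamma\,\Phi(b')\right],$$
and set $Z^i_{xz}=b_i$ and $Z^i_{zx}=b'_i$. These probabilities are nonnegative and sum to one. Averaging over $Y$ and using $A_{xz}A_{zx}=0$, the law of $(b,b')$ is
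$$4^{-M}\big(1+A_{xz}\Phi(b)\big)\big(1+A_{zx}\Phi(b')\big)=\prod_i\frac{1+g_iA_{xz}b_i}2\cdot\frac{1+g_iA_{zx}b'_i}2 .$$
This is the required product law. Diagonal entries are generated directly, since $A_{xx}=1$. Summing out a coordinate deletes its factor from the product in $\Phi$, so the coordinates can be drawn one at a time in $O(M)$ operations per pair. ∎

**Proof of Lemma 3.** If $x\preceq z$, the last two sets in (1) are empty and the first contains $x$. Otherwise the first is empty by transitivity, and the second contains $x$. This gives the signs.

Fix $x$, a number $t\ge0$ and a chain. The items $z$ of the chain with $x\preceq z$ form an upper segment, and the $i$-th lowest of them has $|\mathrm{DE}(x)\cap\mathrm{AN}(z)|\ge i$. The remaining items form a lower segment, and the $i$-th highest of them has $|\mathrm{DE}(z)\setminus\mathrm{DE}(x)|\ge i$. Summing over the chains, at most $2wt$ items $z$ have $|m(x,z)|\le t$.

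Now fix $z$ and a chain. The $i$-th highest item $x$ with $x\preceq z$ has $|\mathrm{DE}(x)\cap\mathrm{AN}(z)|\ge i$. The $i$-th lowest of the remaining items has $|\mathrm{AN}(x)\setminus\mathrm{AN}(z)|\ge i$. So at most $2wt$ items $x$ have $|m(x,z)|\le t$.

Finally, $|m(x,z)|\le t_x+t_z$ implies $|m(x,z)|\le2t_x$ or $|m(x,z)|\le2t_z$. Each alternative holds for at most $4w\sum_xt_x$ pairs. ∎

**Proof of Theorem 1.** (a) Take a copy $Z$ of strength $g=\gamma/4$. For a binary matrix $B$ put
$$F(B)=\sum_{x,z}(Z_{xz}-g/2)B_{xz},\qquad\text{so that}\qquad\mathbb EF(B)=\mathbb EF(A)-\frac g2\|B-A\|_1 .\tag{4}$$
Let $\hat A$ maximize $F$ over the matrices of orders of width at most $w$. If $\|B-A\|_1=t$, Hoeffding's inequality gives $\mathbb P(F(B)\ge F(A))\le e^{-g^2t/8}$.

We count the orders $B$ of width at most $w$ within distance $t$ of $A$. The argument is a local version of the count of Brightwell and Goodall (1996).

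- There are at most $w^n\le2^{nw}$ ways to assign the items to $w$ chains. Fix an assignment, and one order $B_0$ in the family for which its classes are chains.
- Any other such $B$ is within distance $2t$ of $B_0$, so it inverts at most $t$ pairs inside the chains. The orders of the chains are determined by their inversion tables, which together form a vector of $n$ nonnegative integers with sum at most $t$. This leaves at most $\binom{n+t}n$ choices.
- For each ordered pair of distinct chains $(K,K')$, the relations from $K$ to $K'$ are determined by the number of $B$-ancestors in $K$ of each item of $K'$. This sequence is nondecreasing, so it has at most $2^{|K|+|K'|}$ possible values. The product over all pairs of chains is at most $4^{nw}$.

There are thus at most $8^{nw}\binom{n+t}n$ such orders. With $\theta=g^2/16$,
$$\mathbb Ee^{\theta\|\hat A-A\|_1}\le8^{nw}\sum_{t\ge0}\binom{n+t}ne^{-\theta t}=\frac{8^{nw}}{(1-e^{-\theta})^{n+1}}\le8^{nw}\left(\frac2\theta\right)^{n+1}.$$
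Jensen's inequality gives (a).

(b) Let $w\ge2$ and $h=\lfloor w/2\rfloor$. Split $V$ into consecutive layers of size $h$, the last possibly smaller. Put $x\prec z$ whenever $z$ is at least two layers above $x$. When $z$ is exactly one layer above $x$, decide whether $x\prec z$ by an independent fair bit. Every outcome is transitive. Every antichain lies in two consecutive layers, so the width is at most $w$. The number of bits is $h(n-h)\ge nw/6$.

For $w=1$, start from a fixed total order and swap each of $\lfloor n/2\rfloor\ge n/6$ disjoint adjacent pairs according to an independent fair bit.

In both constructions, a bit affects only the observation of its own pair. In both noise models, the two possible laws of that observation are at total variation distance at most $1-\eta$. Any estimator therefore errs on that pair with probability at least $\eta/2$. Summing over the bits gives (b). ∎

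**Proof of Lemma 4.** Changing one element of one set changes each cardinality involving that set by at most one. Each set occurs at most twice in (1), so
$$|\hat m(x,z)-m(x,z)|\le2(e_x+e_z).$$
An undecided pair therefore has $|m(x,z)|\le4\max(e_x,r_x)+4\max(e_z,r_z)$. By Lemma 3 there are at most $32wS$ such pairs.

If a pair is decided wrongly, then $\hat m$ is zero or has the opposite sign to $m$. Hence
$$|m|+2(r_x+r_z)<|m|+|\hat m|=|\hat m-m|\le2(e_x+e_z),$$
and so $|m(x,z)|\le2(e_x-r_x)^++2(e_z-r_z)^+$. By Lemma 3 there are at most $16wQ$ such pairs. Neither argument requires the radii to be nonnegative. ∎

**Proof of Lemma 5.** We have $1/\lambda=20480\,w/g^4\ge2/\epsilon$ and $L\ge1$. Thus $k\le33L/g^2$, and
$$9kw\le L/\lambda .\tag{5}$$
If $k\ge n$, then $Q'=0$ and $S'=2n^2\le2kn$, so both claims hold. Assume $k<n$. We first analyze the ancestor side.

*The scores rarely underestimate distances.* Let $\Delta(x,y)$ be the number of $z\in U_x$ with $A_{zx}\ne A_{zy}$. Since $y\neq x$, the sum in (2) has mean $\Delta(x,y)$. Its $u_x$ terms are independent and lie in $[-4/g^2,4/g^2]$. Hoeffding's lemma and the identity $8\lambda^2/g^4=\lambda\epsilon$ give
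$$\mathbb Ee^{\lambda(\Delta(x,y)-c(x,y))}\le\mathrm{rk}_x(y)^{-2}.$$
Summing over $y$, the variable $\xi_x=\max_{y\ne x}(\Delta(x,y)-c(x,y))$ satisfies
$$\mathbb Ee^{\lambda\xi_x}\le2.\tag{6}$$

*The votes are mostly correct.* Condition on $Z$, which fixes $N_x$. Call $z\in U_x$ *contested* if $A_{zy}\ne A_{zx}$ for more than $k/4$ items $y\in N_x$. The number of contested items is at most
$$\frac4k\sum_{y\in N_x}\Delta(x,y)\le4\bar c_x+4\xi_x .$$
For an uncontested $z$, the mean of $\sum_{y\in N_x}Z'_{zy}$ lies on the correct side of $gk/2$ by at least $gk/4$. Its vote is therefore wrong with probability at most $e^{-g^2k/32}\le\epsilon/2$. Votes for different $z$ use different rows of $Z'$ and are independent. The number $X_x$ of wrong uncontested votes thus satisfies
$$\mathbb Ee^{X_x}\le e^{(e-1)\epsilon u_x/2}\le e^{\epsilon u_x}.\tag{7}$$

*The new radii are rarely too small.* Let $f_x$ be the number of wrongly decided pairs $(z,x)$. Then $|a'_x\triangle\mathrm{AN}(x)|\le f_x+4\bar c_x+4\xi_x+X_x$, and so
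$$|a'_x\triangle\mathrm{AN}(x)|-\rho_x\le f_x+\frac4\lambda(\lambda\xi_x-L)+\left(X_x-\epsilon u_x-\frac L\lambda\right).$$
Using $t^+\le e^t$, (6), (7) and $\lambda\le1$,
$$\mathbb E\big(|a'_x\triangle\mathrm{AN}(x)|-\rho_x\big)^+\le f_x+\frac{8e^{-L}}\lambda+e^{-L/\lambda}\le f_x+\frac{9e^{-L}}\lambda .$$
By Lemma 4, summing over $x$ gives
$$\mathbb E\sum_x\big(|a'_x\triangle\mathrm{AN}(x)|-\rho_x\big)^+\le16wQ+\frac{9ne^{-L}}\lambda .\tag{8}$$

*Good neighbours have small rank.* Let $N^*_x$ be the $k$ items that follow $x$ in the cycle of Lemma 1(b), and let $\ell_x$ be the total $H$-length of those $k$ steps. Then $H(x,y)\le\ell_x$ for $y\in N_x^*$, and $\sum_x\ell_x\le2kwn$.

Fix $y\in N^*_x$ and put $\tau=\ell_x+2e_x+e_y$. If $\mathrm{rk}_x(y')\le\mathrm{rk}_x(y)$, then $|a_x\triangle a_{y'}|\le|a_x\triangle a_y|$, and the triangle inequality gives
$$H(x,y')\le e_x+|a_x\triangle a_y|+e_{y'}\le\tau+e_{y'} .$$
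So $H(x,y')\le2\tau$ or $H(x,y')\le2e_{y'}$. Let $\nu_x$ count the items $y'\ne x$ that satisfy the second inequality. Two applications of Lemma 1(a), centred at $x$ and at $y'$ respectively, give
$$\mathrm{rk}_x(y)\le6w(\ell_x+2e_x+e_y)+\nu_x,\qquad\sum_x\nu_x\le6w\sum_{y'}e_{y'}\le6wS .$$
Each item belongs to exactly $k$ of the sets $N^*_x$. The average of $\mathrm{rk}_x(y)$ over the $nk$ pairs with $y\in N_x^*$ is therefore at most
$$R=12kw^2+24wS/n .$$

*The new radii are small.* By the choice of $N_x$, the value $\bar c_x$ is at most the average of $c(x,y)$ over the fixed set $N^*_x$. For $y$ in that set,
$$\mathbb Ec(x,y)\le\ell_x+\epsilon u_x+\frac2\lambda\ln\mathrm{rk}_x(y).$$
By concavity of the logarithm,
$$\mathbb E\sum_x\rho_x\le8kwn+5\epsilon\sum_xu_x+\frac{8n}\lambda\ln R+\frac{5nL}\lambda .$$
Lemma 4 gives $5\epsilon\sum_xu_x\le160\epsilon wS=S/16$. Next, $\ln R\le2\ln(1/\lambda)+\lambda^2R$. Since $\lambda w\le1/20480$,
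$$\frac{8n}\lambda\ln R\le\frac{16nL}\lambda+96\lambda kw^2n+192\lambda wS\le\frac{16nL}\lambda+kwn+\frac S{16}.$$
Together with (5), this yields
$$\mathbb E\sum_x\rho_x\le\frac S8+\frac{22nL}\lambda .\tag{9}$$

*Combining the two sides.* The reversed order has the same width, so (8) and (9) also hold for $d'_x$ and $\tilde\rho_x$. Adding the two versions of (8), and using $(s+t)^+\le s^++t^+$, bounds $\mathbb EQ'$. Adding the two versions of (9), and using $S'=\sum_xr'_x+Q'$, bounds $\mathbb ES'$. No independence between the two sides is needed. ∎

**Proof of Theorem 2.** We generate two copies of strength $g_j$ for each round, and one copy of strength $g_0=\gamma/20$ for use in Theorem 3. The strengths sum to at most $\gamma(\pi^2/3+1)/20<\gamma/4$, so Lemma 2 applies. The copies of each round are independent of the state entering that round, so Lemma 5 applies conditionally on that state.

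Let $S_j,Q_j$ refer to the state after round $j$, with $S_{J+1}=2n^2$ and $Q_{J+1}=0$. Since $\lambda_j\le1/(64w)$, the choice (3) gives
$$18e^{-L_j}/\lambda_j=18\lambda_j^{j+1}\le\tfrac12(64w)^{-j}.$$
Downward induction on $j$ now shows that
$$\mathbb EQ_j\le32w\cdot n(64w)^{-j-1}+\tfrac12n(64w)^{-j}=n(64w)^{-j}.\tag{10}$$
In particular $\mathbb EQ_j\le n$, so $\mathbb ES_j\le\frac14\mathbb ES_{j+1}+45nL_j/\lambda_j$. Unrolling this recursion,
$$\mathbb ES_1\le4^{-J}\cdot2n^2+45n\sum_{j=1}^J4^{1-j}\frac{L_j}{\lambda_j}.\tag{11}$$
The first term is at most 2. Since $1/\lambda_j$ is an absolute constant times $wj^8\gamma^{-4}$, we have $L_j/\lambda_j\le Cj^{10}\gamma^{-4}w\log(2w/\gamma)$. The series $\sum_j4^{-j}j^{10}$ converges, and $\|\hat A-A\|_1\le\sum_xe_x\le S_1$. This proves the error bound.

Each round computes $O(n^2)$ margins, set distances, scores and votes, each in $O(n)$ operations, and sorts $O(n)$ lists. There are $\lceil\log_2n\rceil$ rounds. ∎

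**Proof of Theorem 3.** Run MarginSort for all guesses of the width on the same copies. This gives at most $n$ candidates $B_i$. Select one that maximizes the function $F$ of (4), computed from the unused copy of strength $g_0$.

Condition on the candidates, and let $t_i=\|B_i-A\|_1$. Let $B_*$ attain the smallest error $t_*$. Suppose $t_i>3t_*$. Then $F(B_i)-F(B_*)$ has mean at most $-g_0t_i/3$ and involves at most $4t_i/3$ independent signs. So $B_i$ is selected with probability at most $e^{-g_0^2t_i/24}$. The conditional expected error is at most
$$3t_*+\sum_it_ie^{-g_0^2t_i/24}\le3t_*+24n/g_0^2 .$$
One guess lies in $[w,2w)$, so Theorem 2 bounds $\mathbb Et_*$. The second term is $O(n/\gamma^2)$. There are $O(\log n)$ guesses, which gives the running time. ∎

**Proof of Corollary 1.** Let $\beta(x)=|\mathrm{AN}(x)|-|\mathrm{DE}(x)|$, let $\hat\beta(x)$ be the sorting key, and put $t_x=|\hat\beta(x)-\beta(x)|$. Then $\sum_xt_x\le2\|\hat A-A\|_1$. If $\pi$ reverses a pair $x\prec z$, then
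$$|\mathrm{AN}(z)\setminus\mathrm{AN}(x)|+|\mathrm{DE}(x)\setminus\mathrm{DE}(z)|=\beta(z)-\beta(x)\le2\max(t_x,t_z).$$
Fix $z$ and list its strict ancestors so that each comes before its own ancestors. For the $i$-th item $x$, the set $\mathrm{AN}(z)\setminus\mathrm{AN}(x)$ contains $z$ and the $i-1$ earlier items. Hence at most $2t_z$ reversed pairs have upper end $z$ and $t_z\ge t_x$. Symmetrically, at most $2t_x$ reversed pairs have lower end $x$ and $t_x\ge t_z$. Thus $D_{top}(\pi)\le4\sum_xt_x$. ∎

**Proof of Corollary 2.** The change multiplies each $e^{-L_j}$ by $\delta/n$, so (10) becomes $\mathbb EQ_j\le\delta(64w)^{-j}$. By Lemma 4, the expected number of wrong decisions is at most $16w\,\mathbb EQ_1\le\delta$. Markov's inequality gives the first claim. With the new $L_j$, (11) gives $\mathbb ES_1\le C\gamma^{-4}nw\log(2n/(\gamma\delta))$, and Lemma 4 gives the second claim. ∎

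## B Pen and paper example

Take $w$ mutually incomparable chains of length $\ell$. Let $x$ be the $i$-th item of its chain and $z$ the $j$-th item of its chain, counting from the bottom.

| Position of $x$ and $z$ | $x\preceq z$ | $m(x,z)$ |
|---|---|---|
| Same chain, $i\le j$ | yes | $j-i+1$ |
| Same chain, $i>j$ | no | $-2(i-j)$ |
| Different chains | no | $-i-(\ell-j+1)$ |

Two items in the middles of different chains have the same rank, yet their margin is about $-\ell$, so a rough estimate decides their relation. The bottom of one chain and the top of another are as far apart in rank as possible, yet their margin is $-2$. Adding that one relation gives another partial order, so only the direct comparison carries information about it. Differences of rank would misjudge the difficulty of both pairs.

For $x$ at the bottom of a chain and an integer $2\le t\le\ell$, exactly $(w-1)(t-1)$ items of the other chains satisfy $|m(x,z)|\le t$. The count $2wt$ in the proof of Lemma 3 is therefore sharp up to a constant factor.

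## C Pseudocode

```
procedure MarginSort(Y, p, γ, w)
    J ← ⌈log₂ n⌉
    generate copies Z_j, Z'_j of strength g_j for j = 1, …, J     (Lemma 2)
    a_x ← ∅,  d_x ← ∅,  r_x ← 2n   for all x
    for j = J down to 1 do
        set ε, λ, k, L from w, g_j and j                          (Section 7.2)
        if k ≥ n then reset to the trivial state and continue
        mark each pair as decided or undecided                    (step 1)
        for each x do
            compute (a'_x, ρ_x) from Z_j and Z'_j                 (step 2)
            compute (d'_x, ρ̃_x) from their transposes
        (a_x, d_x, r_x) ← (a'_x, d'_x, ρ_x + ρ̃_x)   for all x
    return Â, where Â[z, x] = 1 exactly when z ∈ a_x
```
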